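# Limits of Sign-Flip Calibration in Online Correlation Change Detection

Claude

*Autonomous unpublished manuscript*

*Abstract:* Gao, Xie and Li (2025) calibrate online detectors of correlation changes by flipping the signs of coordinates. They report delays that are close to those of CUSUM and that improve with the dimension $p$. We determine how far these two findings can be pushed. Consider a change from $N(0,\mathbf I)$ to $N(0,R)$, and require an average run length of at least $\gamma$ under every law that sign flips preserve. To first order as $\gamma\to\infty$, the best possible delay lies between $\log\gamma/\mu(R)$ and $5\log\gamma/\mu(R)$, where
$$\mu(R)=\min_{J\subseteq\{1,\dots,p\}}\tfrac12\log\frac{4^{|J|}\det R_J}{\det R}$$
and $R_J$ is a principal submatrix. This holds in every dimension, for every positive definite correlation matrix $R\ne\mathbf I$. In the same setting, we find the sharp efficiency relative to CUSUM under a bound on multiple correlations. We also show that the efficiency tends to one whenever $\min_J(\det R_J)^{1/|J|}\to1$, however ill-conditioned $R$ is. Finally, for a change from zero correlation to fixed positive equicorrelation, under a fourth-moment bound in place of Gaussianity, we obtain exact high-dimensional limits of the minimax delay. Without sign symmetry, the dimension then helps only through $\log p$.

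## 1 Introduction

Events in climate, seismic and financial data often appear as a change in how the measured series move together. An online monitor must detect such a change quickly while raising few false alarms. When the data distribution is unknown, the threshold has to come from some property of the pre-change data that can be trusted. Symmetry under sign changes is an attractive choice, because it allows heavy tails and arbitrary dependence among the magnitudes of the coordinates.

Sign flips were used for rank selection by Hong, Sheng and Dobriban (2020) and for offline correlation change detection by Li and Gao (2024). Gao, Xie and Li (2025), hereafter GXL, brought them to the online problem, together with window-limited sum-type and max-type statistics. Their model assumes only bounded fourth moments, and their benchmark is the CUSUM test that knows both densities. Their simulations raise two questions. How close to CUSUM can any procedure come if its false alarm guarantee rests on sign symmetry? And does the gain from dimension survive when only fourth moments are assumed?

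For covariance changes, Moen (2024, 2025) gives minimax bounds for sub-Gaussian data in sparse operator norms, and Bao, Cheong, Li and Qiu (2026) analyze a spectral monitor. These works do not study the cost of distribution-free calibration.

The closest general results concern composite pre-change classes. Ram and Ramdas (2026) bound the first-order delay below by $\log\gamma$ over the smallest Kullback–Leibler (KL) divergence to the class. Ramdas (2026) characterizes attainable first-order rates in general i.i.d. models. For a null hypothesis of group invariance, the optimal statistic is the alternative density divided by its orbit average (Lehmann and Stein, 1949; Koning, 2023). This theory identifies the relevant information number, but leaves it as the expected logarithm of a mixture of $2^p$ densities. Our main task is to evaluate it.

We obtain three kinds of results.

1. For every nonsingular Gaussian alternative, a minimum over principal minors determines the information within a factor of five (Theorem 4.1). The resulting delay bounds are uniform in the dimension. A reference sample of size $H$ adds at most about $\log H$ to the information (Proposition 4.2).
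2. For the same alternatives, we give the sharp efficiency relative to CUSUM under a bound on multiple correlations (Theorem 4.3). We also give a determinant condition under which sign flips asymptotically cost nothing (Theorem 4.4).
3. For the equicorrelation change of GXL under a fourth-moment bound, we find exact limits of the minimax delay with and without sign symmetry (Theorem 4.5).

Section 2 sets up the problem and Section 3 describes the procedures. Section 4 states the results, Section 5 applies them to examples, and Section 6 discusses what remains open. Proofs are in the Supplementary Material.

**Notation.** Let $V=\{1,\dots,p\}$, $J^c=V\setminus J$, and let $\mathbf 1$ be the all-ones vector. The entrywise product is $\circ$, and $|x|$ is the vector of absolute values. The density of $N(0,R)$ is $\varphi_R$, and $\mathsf h(\cdot\mid\cdot)$ is conditional Shannon entropy. Logarithms are natural. The letter $C$ denotes absolute constants.

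## 2 Problem Setup and Preliminaries

### 2.1 Problem Setup

Independent vectors $x_1,x_2,\ldots\in\mathbb R^p$ have law $P_0$ before an unknown time $\nu$ and law $P_1$ from $\nu$ on. Except in Lemma 2.2 and Theorem 4.5, the delay is measured for $P_0=N(0,\mathbf I)$ and $P_1=N(0,R)$, where $R$ is a positive definite correlation matrix.

A law is *sign-symmetric* if it is invariant under $x\mapsto s\circ x$ for all $s\in\{\pm1\}^p$. Such a law has uncorrelated coordinates when its variances are finite, which is why the pre-change correlation matrix is $\mathbf I$. Put
$$\bar\varphi_R(x)=2^{-p}\sum_s\varphi_R(s\circ x),\qquad I_{\rm s}(R)=\mathrm{KL}(\varphi_R\,\|\,\bar\varphi_R),\qquad I_{\rm c}(R)=\mathrm{KL}(\varphi_R\,\|\,\varphi_{\mathbf I}).$$
The density $\bar\varphi_R$ has standard normal marginals and identity correlation, so it belongs to the pre-change model of GXL. If $\sigma$ is the sign vector of $x\sim N(0,R)$, then
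$$I_{\rm s}=p\log2-\mathsf h(\sigma\mid|x|).\tag{1}$$

Define $f(J)=-\frac12\log\det R_J$, with $f(\emptyset)=0$, so that $I_{\rm c}=f(V)$. For $i\notin J$,
$$f(J\cup\{i\})-f(J)=-\tfrac12\log\operatorname{Var}(x_i\mid x_J)$$
is nonnegative and nondecreasing in $J$. Hence $f$ is nondecreasing and supermodular. Given an order of the coordinates, let $d_i$ be the increment of $f$ when $i$ is added to its predecessors. Then
$$\sum_{i\in V}d_i=I_{\rm c},\qquad f(J)\le\sum_{i\in J}d_i\quad\text{for all }J.\tag{2}$$

The following lemma links sign flips to principal minors. It uses the Bhattacharyya (cutoff rate) bound of coding theory (Gallager, 1968).

**Lemma 2.1.** *For every $U\subseteq V$,*
$$I_{\rm s}(R)\ge I_{\rm s}(R_{U^c})-\log\Big(2^{-|U|}\sum_{J\subseteq U}e^{f(J)+f(J^c)-f(V)}\Big).$$

### 2.2 Performance Measures

Stopping times may use auxiliary randomness that is independent of the data. Let $\mathcal F_t$ contain everything available at time $t$. We use the average run length and the worst-case delay of Lorden (1971):
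$$\mathsf{ARL}(T)=\mathbb E_\infty T,\qquad \mathsf{WADD}(T)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}].$$
The delay depends on $P_0$ only through its null sets.

Fix $\gamma>1$. We call $T$ *sign-flip valid* if $\mathsf{ARL}(T)\ge\gamma$ under every sign-symmetric law. We study this guarantee, and not the particular heuristic that GXL use to select a threshold. The Gaussian CUSUM has first-order delay $\log\gamma/I_{\rm c}$, so we call $I_{\rm s}/I_{\rm c}$ the *efficiency*.

The next lemma is a finite-sample form of Lorden's lower bound. Its proof averages over change points with the weights used by Moustakides (1986).

**Lemma 2.2.** *For any laws $P_0,P_1$, if $\mathsf{ARL}(T)\ge\gamma$ under $P_0$ and $\mathsf D=\mathsf{WADD}(T)<\infty$, then*
$$\mathsf D\cdot\mathrm{KL}(P_1\|P_0)\ge\log\frac{\gamma}{e\mathsf D}.$$

## 3 Online Detection Procedure

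For a score $\ell$ satisfying $2^{-p}\sum_se^{\ell(s\circ x)}=1$ for all $x$, define
$$T=\inf\Big\{t:\max_{1\le k\le t}\sum_{j=k}^t\ell(x_j)\ge\log\gamma\Big\}.\tag{3}$$
This rule is sign-flip valid, by the usual e-detector argument (Shin, Ramdas and Rinaldo, 2024). Indeed, let $M_t=\sum_{k\le t}\exp\sum_{j=k}^t\ell(x_j)$. Under any sign-symmetric law, $M_t-t$ is a martingale and $M_T\ge\gamma$ on $\{T<\infty\}$. Thus $\mathbb E_\infty(T\wedge n)\ge\gamma\,\mathbb P_\infty(T\le n)$ for all $n$, which gives $\mathbb E_\infty T\ge\gamma$.

### 3.1 The Orbit Score

Let $T_{\rm s}$ be the rule (3) with $\ell_R=\log(\varphi_R/\bar\varphi_R)$. This score is at most $p\log2$ and has post-change mean $I_{\rm s}$.

**Remark 3.1 (Unknown $R$).** Take a dense sequence $R^{(k)}$, $k\ge1$, of positive definite correlation matrices. Run the corresponding rules with thresholds $\log(2^k\gamma)$ and stop at the first alarm. The argument above, applied to $\sum_k2^{-k}M^{(k)}_t$, shows validity. Under $N(0,R)$, the score $\ell_{R'}$ has mean
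$$I_{\rm s}(R)-\mathrm{KL}(\varphi_R\|\varphi_{R'})+\mathrm{KL}(\bar\varphi_R\|\bar\varphi_{R'}),$$
which tends to $I_{\rm s}(R)$ as $R'\to R$. By Wald's identity, this single rule has delay at most $(1+o(1))\log\gamma/I_{\rm s}(R)$ for every fixed $R\neq\mathbf I$.

### 3.2 The Regression Score

The orbit score involves $2^p$ terms. A cheaper score uses an order of the coordinates. Under $N(0,R)$, let $m_i(x)$ be the regression of $x_i$ on its predecessors, and let $u_i=1-e^{-2d_i}$ be the squared multiple correlation. Set
$$\ell^{\rm reg}(x)=\sum_{i}\log\Big(1+\tanh\frac{x_i\,m_i(x)}{1-u_i}\Big).$$
Averaging over the signs, starting from the last coordinate, verifies the condition on the score. Each update takes $O(p^2)$ operations.

## 4 Theoretical Analysis

We first evaluate the information available to sign-flip valid rules. In terms of $f$,
$$\mu(R)=\min_{J\subseteq V}\{|J|\log2+f(V)-f(J)\}.$$
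Each coordinate in $J$ is credited with one bit, the most that its sign can carry. The other coordinates are credited with all their Gaussian information given $x_J$.

**Theorem 4.1 (Sign information).** *For every $p$ and every positive definite correlation matrix $R$,*
$$\tfrac15\,\mu(R)\le I_{\rm s}(R)\le\mu(R).$$

In particular, the efficiency is at least $1/5$ if $\det R_J\ge4^{-|J|}$ for all $J$. Along any sequence of matrices, it tends to zero if and only if $\mu/I_{\rm c}\to0$. The next result turns information into delay.

**Proposition 4.2 (Delay bounds).** *Let $R\ne\mathbf I$.*

*(a) $\mathsf{WADD}(T_{\rm s})\le(\log\gamma+C)/I_{\rm s}+C$.*

*(b) Every sign-flip valid rule with finite delay $\mathsf D$ satisfies $\mathsf D\,I_{\rm s}\ge\log(\gamma/(e\mathsf D))$.*

*(c) Let a rule use $H\ge1$ reference observations from the pre-change law, and let $0<\beta<1/2$. Suppose that under every sign-symmetric law its conditional ARL, given the reference sample, is at least $\gamma$ with probability at least $1-\beta$. Then, with probability at least $1-2\beta$ over an $N(0,\mathbf I)$ reference sample, its conditional delay $\mathsf D$ is infinite or satisfies*
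$$\mathsf D\,\{I_{\rm s}+\log(H/\beta)\}\ge\log(\gamma/(e\mathsf D)).$$

Parts (a) and (b) show that the optimal delay is $(1+o(1))\log\gamma/I_{\rm s}$ for fixed $R$ as $\gamma\to\infty$. The lower bounds allow the rule to know $R$. They also allow any randomized augmentation of the data, such as the SMOTE and knockoff steps of GXL.

For exact constants, let $G,G'$ be independent standard normal variables and define, for $0<u<1$,
$$\psi(u)=\int_0^u\frac{\mathbb E[G^2\operatorname{sech}(\sqrt v\,GG')]}{2\sqrt{1-v}}\,dv,\qquad \operatorname{eff}(u)=\frac{\psi(u)}{-\frac12\log(1-u)},$$
with $\psi(0)=0$. Let $\bar u_i$ be the squared multiple correlation of $x_i$ with all other coordinates.

**Theorem 4.3 (Sharp efficiency).** *For any order of the coordinates, the regression score has post-change mean $\sum_i\psi(u_i)$, and*
$$\sum_i\psi(u_i)\le I_{\rm s}\le\sum_i\psi(\bar u_i).$$
*If all $u_i\le u$, then $I_{\rm s}\ge\sum_i\psi(u_i)\ge\operatorname{eff}(u)\,I_{\rm c}$. Equality holds throughout for $p=2$ and $R_{12}^2=u$.*

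The efficiency bound in Theorem 4.3 is weak for nearly singular $R$, where some $u_i$ is close to one. The next theorem has no such restriction. Define
$$\mathcal E_\theta(R)=\max_{J\subseteq V}\{f(J)-\theta|J|\}\ge0.$$

**Theorem 4.4 (When sign flips cost nothing).** *For every $p$, every positive definite correlation matrix $R$ and every $0<\theta\le1/16$,*
$$\mathcal E_{\log2}\le I_{\rm c}-I_{\rm s}\le2\mathcal E_\theta+C\,\frac{\log\log(1/\theta)}{\log(1/\theta)}\,I_{\rm c}.$$
*Hence $I_{\rm s}/I_{\rm c}\to1$ along any sequence of matrices $R\neq\mathbf I$ with $\min_{J\neq\emptyset}(\det R_J)^{1/|J|}\to1$.*

We finally drop Gaussianity and turn to the moment model of GXL. Let $\mathcal P_K(R)$ be the set of laws with mean zero, covariance $R$ and $\max_i\mathbb Ex_i^4\le K$. Their Case 1 is the change from $\mathbf I$ to
$$R_r=(1-r)\mathbf I+r\mathbf 1\mathbf 1^\top.$$
Among rules with $\mathsf{ARL}\ge\gamma$ for all $P_0\in\mathcal P_K(\mathbf I)$, let $\mathsf D_{\rm unc}$ be the infimum of the largest delay over $P_0\in\mathcal P_K(\mathbf I)$ and $P_1\in\mathcal P_K(R_r)$. Define $\mathsf D_{\rm sym}$ in the same way, with $P_0$ also required to be sign-symmetric.

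**Theorem 4.5 (Effect of dimension).** *Fix $0<r<1$ and $K>1$. Let $\varepsilon\in(0,r)$ be the smaller root of $(r-\varepsilon)^2=(K-1)\varepsilon(1-\varepsilon)$.*

*(a) For every $p\ge2$ there are $P_0\in\mathcal P_K(\mathbf I)$ and $P_1\in\mathcal P_K(R_r)$ such that every rule with $\mathsf{ARL}\ge\gamma$ and finite delay $\mathsf D$ satisfies $\mathsf D\,\varepsilon\log(2p)\ge\log(\gamma/(e\mathsf D))$.*

*(b) If $p\to\infty$ and $\log\gamma/\log p\to a$, where $0<a<\infty$ is not an integer, then $\mathsf D_{\rm unc}\to\lceil a\rceil/\varepsilon$.*

*(c) If $p,\gamma\to\infty$ and $\log\gamma=o(p)$, then $\mathsf D_{\rm sym}\to1/\varepsilon$.*

The lower bounds hold even when both laws are known to the rule. For this change, Gaussian data carry information of order $p$ per observation. Part (a) shows that fourth moments alone guarantee at most order $\log p$.

## 5 Examples

### 5.1 Positive Equicorrelation

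Take $R=R_r$ with fixed $0<r<1$. Then $u_i=(i-1)r^2/(1+(i-2)r)$ increases to $r$, and $\bar u_i=u_p\le r$. Theorem 4.3 and (2) give
$$I_{\rm s}/p\to\psi(r),\qquad I_{\rm s}/I_{\rm c}\to\operatorname{eff}(r)\qquad(p\to\infty),$$
and the regression score attains this limit.

GXL simulate $r=0.3$, $0.5$ and $0.8$. For these values, numerical integration gives $1/\operatorname{eff}(r)\approx1.26$, $1.45$ and $1.94$. These are the best possible delay ratios to CUSUM as $\gamma\to\infty$ and then $p\to\infty$. By Proposition 4.2(c), a reference sample with $\log H=o(p)$ does not lower them.

Heavy tails cost much more. For $r=0.5$ and $K=9$, the kurtosis of Student's $t_5$, the constant in Theorem 4.5 is $1/\varepsilon=18+12\sqrt2\approx35$.

### 5.2 Negative Equicorrelation

Take $R=R_r$ with $-1/(p-1)<r<0$. For $|J|=k$ with $0<k<p$,
$$\det R_J=(1-r)^{k-1}(1+(k-1)r)\ge(p-k)/p.$$
Hence
$$e^{f(J)+f(J^c)}\le\frac{p}{\sqrt{k(p-k)}}\le\frac p{k+1}+\frac p{p-k+1}.$$
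The right side has mean at most $4$ when $k$ is binomial$(p,1/2)$. Lemma 2.1 with $U=V$ therefore gives $I_{\rm s}\ge-\log(2^{1-p}+4e^{-I_{\rm c}})$, so
$$\min\{I_{\rm c},p\log2\}-\log6\le I_{\rm s}\le\mu\le\min\{I_{\rm c},p\log2\}.$$
Thus the upper bound of Theorem 4.1 is attained up to an additive constant. As $p,I_{\rm c}\to\infty$, sign flips keep full efficiency until $\det R$ falls to $4^{-p}$, and the information then saturates. The regression score collects at most $\frac12\log p+\log2$ here, so it can be far from optimal.

## 6 Discussions and Conclusion

For Gaussian changes, principal minors determine the cost of a guarantee based on sign symmetry within a factor of five. The cost vanishes for diffuse changes and is an explicit constant for positive equicorrelation. For equicorrelation changes with only bounded fourth moments, sign symmetry keeps the delay bounded for all run lengths subexponential in $p$. Zero correlation alone does so only for polynomial run lengths.

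We do not know the best lower constant in Theorem 4.1. It is at most $1/2$, as $p=2$ and $R_{12}\to1$ show. We also do not claim that the rate in Theorem 4.4 is sharp. Adaptation to unknown $R$ is proved only to first order in fixed dimension. It is open whether a score computable in polynomial time can always collect a constant fraction of $\mu(R)$.

## Supplementary Material: Proofs

### A.1 Proof of Lemma 2.1

Since conditioning reduces entropy,
$$\mathsf h(\sigma\mid|x|)\le\mathsf h(\sigma_{U^c}\mid|x_{U^c}|)+\mathsf h(\sigma_U\mid x_{U^c},|x_U|).$$
Let $s_J$ equal $-1$ on $J$ and $1$ elsewhere. Bound the last entropy by the cross-entropy against the distribution proportional to $\sqrt{\varphi_R}$ on $\{s_J\circ x:J\subseteq U\}$. Jensen's inequality then gives
$$\mathsf h(\sigma_U\mid x_{U^c},|x_U|)\le\mathbb E\log\sum_{J\subseteq U}\sqrt{\frac{\varphi_R(s_J\circ x)}{\varphi_R(x)}}\le\log\sum_{J\subseteq U}\int\sqrt{\varphi_R(x)\varphi_R(s_J\circ x)}\,dx.$$
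The two Gaussian densities have covariances $R$ and $SRS$, where $S=\operatorname{diag}(s_J)$. The average of these matrices is block diagonal, with blocks $R_J$ and $R_{J^c}$. So the integral equals
$$\Big(\frac{\det R}{\det R_J\,\det R_{J^c}}\Big)^{1/2}=e^{f(J)+f(J^c)-f(V)}.$$
Substituting into (1) proves the lemma. ∎

### A.2 Proof of Lemma 2.2

We may assume $\gamma\le\mathbb E_\infty T<\infty$, since truncating $T$ at a large time does not increase its delay. Draw $\nu$ with probability $\mathbb P_\infty(T\ge\nu)/\mathbb E_\infty T$. Draw the history before $\nu$ from $\mathbb P_\infty$ conditioned on $T\ge\nu$, and put $\tau=T-\nu+1$. Let $\mathbb Q_0$ and $\mathbb Q_1$ be the laws obtained by continuing with observations from $P_0$ and $P_1$. Then
$$\mathbb Q_0(\tau=n)=\frac{\mathbb P_\infty(T\ge n)}{\mathbb E_\infty T}\le\frac1\gamma,\qquad \mathbb E_{\mathbb Q_1}\tau\le\mathsf D.\tag{4}$$
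A positive integer variable with mean at most $\mathsf D$ has entropy at most $\log(e\mathsf D)$. Hence the divergence of the $\mathbb Q_1$-law of $\tau$ from its $\mathbb Q_0$-law is at least $\log(\gamma/(e\mathsf D))$. By data processing and Wald's identity, it is at most $\mathsf D\cdot\mathrm{KL}(P_1\|P_0)$. ∎

### A.3 Proof of Theorem 4.1

*Upper bound.* For any sign-symmetric density $q$,
$$\mathrm{KL}(\varphi_R\|q)=I_{\rm s}+\mathrm{KL}(\bar\varphi_R\|q).$$
Let $J$ attain $\mu$ and take $q(x)=\bar\varphi_{R_J}(x_J)\varphi_{\mathbf I}(x_{J^c})$. Since $\bar\varphi_{R_J}\ge2^{-|J|}\varphi_{R_J}$,
$$\log\frac{\varphi_R}{q}\le|J|\log2+\Lambda,\qquad\Lambda=\log\frac{\varphi_R(x)}{\varphi_{R_J}(x_J)\varphi_{\mathbf I}(x_{J^c})}.\tag{5}$$
The mean of $\Lambda$ under $N(0,R)$ is $f(V)-f(J)$. Therefore
$$I_{\rm s}+\mathrm{KL}(\bar\varphi_R\|q)\le\mu.\tag{6}$$

*Lower bound.* Let $\Phi(v)=\log\{2/(1+e^{-v})\}$. It is increasing and concave with $\Phi(0)=0$, hence subadditive on $[0,\infty)$. Fix an order, and apply Lemma 2.1 repeatedly with $U$ equal to the last remaining coordinate. This gives
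$$I_{\rm s}\ge\sum_i\Phi(d_i).\tag{7}$$

The function $g(J)=f(V)-f(J^c)$ is nondecreasing and submodular, with $g(\emptyset)=0$. For such a function and any $c\geq0$, the polymatroid theorem of Edmonds (1970) states that
$$\max\Big\{\sum_iw_i:\ 0\le w_i\le c,\ \sum_{i\in J}w_i\le g(J)\text{ for all }J\Big\}=\min_J\{c|J|+g(J^c)\}.$$
Let $w$ be a maximizer for $c=\log2$, so that $\sum_iw_i=\mu$. By (2),
$$f(V)-f(J)-f(J^c)=g(J)-f(J)\ge\sum_{i\in J}(w_i-d_i).$$
Apply Lemma 2.1 with $U=\{i:w_i>d_i\}$. After inserting this bound the sum over $J$ factorizes, and
$$I_{\rm s}\ge\sum_i\Phi\big((w_i-d_i)^+\big).\tag{8}$$
Add (7) and (8), and use subadditivity and then concavity:
$$2I_{\rm s}\ge\sum_i\Phi(w_i)\ge\frac{\Phi(\log2)}{\log2}\,\mu=\frac{\log(4/3)}{\log2}\,\mu\ge\frac25\,\mu.\qquad∎$$

### A.4 Proof of Proposition 4.2

(a) Take $J,q,\Lambda$ from A.3 and put $\xi=\log(q/\bar\varphi_R)$. By (5), $\ell_R\le\mu+\Lambda+\xi$. We bound second moments under $N(0,R)$.

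The function $\xi$ is invariant under sign flips, so it has the same law under $\varphi_R$ and $\bar\varphi_R$. Thus $\mathbb Ee^\xi=1$, and $-\mathbb E\xi\le\mu$ by (6). Since $(\xi^+)^2\le2(e^\xi-1-\xi)$, we get $\mathbb E(\xi^+)^2\le2\mu$.

Let $\lambda_j$ be the eigenvalues of $(R_J\oplus\mathbf I)^{-1}R$, and let $\chi(\lambda)=\lambda-1-\log\lambda\ge0$. Then $\Lambda$ has mean $\frac12\sum_j\chi(\lambda_j)\le\mu$ and variance $\frac12\sum_j(\lambda_j-1)^2$. Since $(\lambda-1)^2\le C\{\chi(\lambda)+\chi(\lambda)^2\}$, we get $\mathbb E\Lambda^2\le C(\mu+\mu^2)$.

With Theorem 4.1, these bounds give $\mathbb E(\ell_R^+)^2\le C(I_{\rm s}+I_{\rm s}^2)$. Whatever the past, $T_{\rm s}$ stops no later than the time when the sum of scores started at $\nu$ exceeds $\log\gamma$. Lorden's (1970) inequality bounds the expected overshoot of this random walk by $\mathbb E(\ell_R^+)^2/\mathbb E\ell_R\le C(1+I_{\rm s})$. Wald's identity gives (a).

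(b) Apply Lemma 2.2 with pre-change density $\bar\varphi_R$. It has the same null sets as $\varphi_{\mathbf I}$, so the delay is unchanged.

(c) Let $Q$ have the sign-symmetric density $(1-\beta/H)\varphi_{\mathbf I}+(\beta/H)\bar\varphi_R$. Then $\mathrm{KL}(P_1\|Q)\le I_{\rm s}+\log(H/\beta)$. Consider the set of reference samples whose conditional ARL, on a stream from $Q$, is at least $\gamma$. It has probability at least $1-\beta$ under $Q^{\otimes H}$. The total variation distance between $Q^{\otimes H}$ and $N(0,\mathbf I)^{\otimes H}$ is at most $\beta$, so the set has Gaussian probability at least $1-2\beta$. For each sample in it, apply Lemma 2.2 with pre-change law $Q$, which again has the same null sets as $N(0,\mathbf I)$. ∎

### A.5 Proof of Theorem 4.3

Suppose $x_i$ has squared multiple correlation $u$ with $x_J$. We first show that
$$\log2-\mathsf h(\sigma_i\mid x_J,|x_i|)=\psi(u).\tag{9}$$
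Given $x_J$, the variable $x_i/\sqrt{1-u}$ is $N(y,1)$, where $y$ is distributed as $\sqrt\alpha\,G$ with $\alpha=u/(1-u)$. The left side of (9) is the mean divergence of $N(y,1)$ from its symmetrization. This equals $\mathbb E\,c(\alpha G^2)$, where $c(v)$ is the mutual information between a uniform sign $b$ and $\sqrt v\,b+G'$.

The identity of Guo, Shamai and Verdú (2005) states that $c'(v)=\frac12\mathbb E\operatorname{Var}(b\mid\sqrt v\,b+G')$. At output $z$ the conditional variance is $\operatorname{sech}^2(\sqrt v\,z)$, and the output density is $e^{-v/2}\cosh(\sqrt v\,z)$ times the standard normal density. Hence
$$c'(v)=\tfrac12e^{-v/2}\,\mathbb E\operatorname{sech}(\sqrt v\,G').$$
Write $k(u)=\mathbb E[G^2\operatorname{sech}(\sqrt u\,GG')]$. Rescaling $G$ by $(1+\alpha)^{-1/2}$ gives
$$\frac{d}{d\alpha}\mathbb E\,c(\alpha G^2)=\tfrac12(1+\alpha)^{-3/2}k(u).$$
Since $1+\alpha=(1-u)^{-1}$, the derivative in $u$ is $k(u)/(2\sqrt{1-u})$. This proves (9).

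The $i$th term of $\ell^{\rm reg}$ is $\log2$ plus the log conditional probability of the observed sign, given $|x_i|$ and the preceding coordinates. By (9) its mean is $\psi(u_i)$. The chain rule also gives
$$\sum_i\mathsf h(\sigma_i\mid x_{V\setminus\{i\}},|x_i|)\le\mathsf h(\sigma\mid|x|)\le\sum_i\mathsf h(\sigma_i\mid x_{<i},|x_i|),$$
which proves both bounds on $I_{\rm s}$.

Put $\Psi(d)=\psi(1-e^{-2d})$. Its derivative $e^{-d}k(1-e^{-2d})$ is decreasing, so $\Psi(d)/d$ is decreasing. Thus $u_i\le u$ implies $\psi(u_i)\ge\operatorname{eff}(u)\,d_i$, and summing gives the efficiency bound. For $p=2$, the sign $\sigma_1$ is uniform given $|x|$, so (9) gives $I_{\rm s}=\psi(R_{12}^2)$. ∎

For later use, $\operatorname{sech}z\ge1-z^2/2$ gives $k(u)\ge1-3u/2$. Hence $\Psi'(d)\ge1-4d$, and
$$\Psi(d)\ge d-2d^2.\tag{10}$$

### A.6 Proof of Theorem 4.4

The lower bound is Theorem 4.1, because $\mu=I_{\rm c}-\mathcal E_{\log2}$. For the upper bound we delete a small random set of coordinates. We apply Lemma 2.1 to the deleted set and Theorem 4.3 to the remainder.

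For $i\in W\subseteq V$, put
$$a_i(W)=f(W)-f(W\setminus\{i\})=\tfrac12\log(R_W^{-1})_{ii},\qquad N(W)=\sum_{i\in W}\big(1-e^{-a_i(W)}\big).$$
The function $N$ is nondecreasing in $W$, and $\sum_{i\in W}\min\{a_i(W),1\}\le2N(W)$. For $0<\delta\le1$, the set $A_\delta=\{i\in W:a_i(W)>\delta\}$ therefore satisfies
$$|A_\delta|\le2N(W)/\delta,\qquad f(A_\delta)\le\mathcal E_\theta+2\theta N(W)/\delta.\tag{11}$$

*Step 1: the deletion process.* Start from $W_0=V$ and delete each coordinate independently at rate one. Let $W_t$ be the set remaining at time $t$, and let $F(t)=\mathbb Ef(W_t)$. The generator maps $e^{f}$ to $-Ne^{f}$, so $\exp\{f(W_t)+\int_0^tN(W_v)\,dv\}$ is a martingale. Since $f\ge0$ and $N(W_v)$ is nonincreasing in $v$, we get $\mathbb Ee^{tN(W_t)}\le e^{I_{\rm c}}$. By Jensen's inequality,
$$\mathbb EN(W_t)\le I_{\rm c}/t,\qquad\log\mathbb Ee^{\kappa N(W_t)}\le\kappa I_{\rm c}/t\quad(0\le\kappa\le t).\tag{12}$$

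*Step 2: a lower bound for $I_{\rm s}(R_W)$.* Order $W$ with $A_\delta$ first. The later increments are at most $\delta$ and sum to $f(W)-f(A_\delta)$. Theorem 4.3, (10) and (11) give
$$I_{\rm s}(R_W)\ge f(W)-2\delta I_{\rm c}-\mathcal E_\theta-2\theta N(W)/\delta.\tag{13}$$

*Step 3: an upper bound for $f(W)$.* We claim that for all $W$ and $0<\eta\le1/e$,
$$f(W)\le F(\eta)+\mathcal E_\theta+\kappa N(W),\qquad\kappa=2\theta+22\eta\log(1/\eta).\tag{14}$$
Write $N=N(W)$, $a_i=a_i(W)$, $A=A_1$ and $B=W\setminus A$. For $J\subseteq W$, let
$$\Sigma=\operatorname{Cov}(x_B\mid x_A),\qquad\Sigma'=\operatorname{Cov}(x_B\mid x_{A\setminus J}).$$
Remove $J\cap A$ from $W$ first, and then the elements of $J\cap B$ one at a time. The Schur determinant formula and the monotonicity of increments give
$$f(W)-f(W\setminus J)\le f(A)+\tfrac12\log\frac{\det\Sigma'}{\det\Sigma}+\sum_{i\in J\cap B}a_i.\tag{15}$$

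We have $\Sigma\preceq\Sigma'\preceq R_B$, and $\Sigma'-\Sigma$ has rank at most $n=\min\{|J\cap A|,|B|\}$. With eigenvalues in decreasing order, Weyl's inequality gives $\lambda_{j+n}(\Sigma')\le\lambda_j(\Sigma)$. Hence
$$\log\frac{\det\Sigma'}{\det\Sigma}\le\sum_{j\le n}\{\log\lambda_j(R_B)+\log\lambda_j(\Sigma^{-1})\}.$$
Recall $\chi(\lambda)=\lambda-1-\log\lambda$. Since $\lambda\le2\chi(\lambda)+2$,
$$\log\lambda\le\log(1/\eta)+\eta\lambda-1\le\log(1/\eta)+2\eta\chi(\lambda).$$
Next, $\operatorname{tr}\chi(R_B)=2f(B)\le2\sum_Ba_i\le4N$. The matrix $\Sigma^{-1}$ is the $B$-block of $R_W^{-1}$ and has determinant at least one. As $a_i\le1$ on $B$,
$$\operatorname{tr}\chi(\Sigma^{-1})\le\sum_B(e^{2a_i}-1)\le7\sum_Ba_i\le14N.$$
So the middle term of (15) is at most $|J\cap A|\log(1/\eta)+18\eta N$.

Now take $J=W\setminus W_\eta$, which contains each element of $W$ with probability at most $\eta$. Averaging (15) and using (11),
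$$f(W)-\mathbb Ef(W\cap W_\eta)\le\mathcal E_\theta+\{2\theta+2\eta\log(1/\eta)+18\eta+2\eta\}N.$$
Since $\mathbb Ef(W\cap W_\eta)\le F(\eta)$, this proves (14).

*Step 4: combination.* Fix $0<t\le1$ and let $U=V\setminus W_t$. Given $U$, let $J$ be a uniformly random subset of $U$. Since $f(J)\le f(U)$, Lemma 2.1 gives
$$I_{\rm s}\ge I_{\rm s}(R_{W_t})+I_{\rm c}-f(U)-\log\mathbb E[e^{f(J^c)}\mid U].$$
By (2), $\mathbb Ef(U)\le tI_{\rm c}$. Unconditionally, $J^c$ has the law of $W_v$, where $1-e^{-v}=(1-e^{-t})/2$, so $v\ge t/4$. If $\kappa\le t/4$, then Jensen's inequality, (14) and (12) give
$$\mathbb E\log\mathbb E[e^{f(J^c)}\mid U]\le F(\eta)+\mathcal E_\theta+4\kappa I_{\rm c}/t.$$
Bounding $\mathbb EI_{\rm s}(R_{W_t})$ by (13) and (12), we obtain
$$I_{\rm c}-I_{\rm s}\le2\mathcal E_\theta+F(\eta)-F(t)+\Big(t+2\delta+\frac{2\theta}{\delta t}+\frac{4\kappa}t\Big)I_{\rm c}.\tag{16}$$

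*Step 5: choice of scale.* Let $L=\log(1/\theta)$. We may assume that $L$ exceeds a large absolute constant, since otherwise the claim follows from $I_{\rm s}\ge0$. Put
$$m=\lfloor L/(8\log L)\rfloor,\qquad t_j=\theta^{1/4}L^{-2j}\quad(0\le j\le m),$$
so that $t_j\ge\theta^{1/2}$. The function $F$ is nonincreasing with values in $[0,I_{\rm c}]$. Hence $F(t_{j+1})-F(t_j)\le I_{\rm c}/m$ for some $j<m$.

Take $t=t_j$, $\eta=t_{j+1}$ and $\delta=\theta^{1/4}$. Then $\kappa/t\le2\theta^{1/2}+11/L\le1/4$, and the bracket in (16) is at most $C/L$. This proves the upper bound. The last assertion follows because $\mathcal E_\theta=0$ when $\det R_J\ge e^{-2\theta|J|}$ for all $J$. ∎

### A.7 Proof of Theorem 4.5

*Lower bounds.* Define $P_1$ as follows. With probability $1-\varepsilon$, the observation is $\sqrt{(1-r)/(1-\varepsilon)}$ times a vector of independent uniform signs. With probability $\varepsilon$ it is a *shock*, equal to $\pm\sqrt{r/\varepsilon}\,\mathbf 1$ with a uniform sign. The two magnitudes differ because $\varepsilon<r$. The covariance is $R_r$, and each fourth moment is
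$$\frac{(1-r)^2}{1-\varepsilon}+\frac{r^2}\varepsilon=1+\frac{(r-\varepsilon)^2}{\varepsilon(1-\varepsilon)}=K.$$

For $P_0$, change only the sign pattern of a shock, using the classical Hadamard construction of pairwise independent signs. Take a Sylvester–Hadamard matrix of order in $[p,2p)$ and keep $p$ of its columns. Use a uniformly random row, multiplied by a uniform sign. The columns are orthogonal, so $P_0\in\mathcal P_K(\mathbf I)$. One row is all ones, so $dP_1/dP_0\le2p$ on shocks, and the ratio is $1$ elsewhere. Thus $\mathrm{KL}(P_1\|P_0)\le\varepsilon\log(2p)$, and Lemma 2.2 gives (a).

For (b), let $m=\lceil a\rceil$. Take a rule with $\mathsf{ARL}\ge\gamma$ and finite delay $\mathsf D$, and use the construction in A.2. Let $\tau_m$ be the time of the $m$th shock, counted from the change. Its law under $\mathbb Q_1$ does not depend on $p$ and has mean $m/\varepsilon$. By (4) and a change of measure,
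$$\mathbb Q_1(\tau=j,\ \tau_m>j)\le(2p)^{m-1}/\gamma\quad\text{for every }j.$$
Consequently, for each $n$,
$$\mathsf D\ge\mathbb E\min\{\tau_m,n\}-n^2(2p)^{m-1}/\gamma.$$
The last term tends to zero because $m-1<a$. Letting $p\to\infty$ and then $n\to\infty$ gives $\liminf\mathsf D_{\rm unc}\ge m/\varepsilon$. For (c), give the shocks of $P_0$ independent signs and repeat the argument with $m=1$.

*Upper bounds.* Let $\bar x=p^{-1}\sum_ix_i$ and $Y=p^{-1}\sum_ix_i^2$, so that $\bar x^2\le Y$. For $0<\eta<r/2$, define the event $E=\{\bar x^2>\eta(1+Y)\}$.

Under any $P_1\in\mathcal P_K(R_r)$ we have $\mathbb EY=1$, $\operatorname{Var}Y\le K-1$ and $\mathbb E\bar x^2\ge r$. With $\pi=P_1(E)$, the Cauchy–Schwarz inequality gives
$$r-2\eta\le\mathbb E[Y1_E]\le\pi+\sqrt{(K-1)\pi(1-\pi)}.$$
Let $\varepsilon_\eta>0$ be the least $\pi$ for which the right side is at least $r-2\eta$. Then $P_1(E)\ge\varepsilon_\eta$, and $\varepsilon_\eta\to\varepsilon$ as $\eta\to0$.

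For (c), stop at the first occurrence of $E$. Under a sign-symmetric law, Hoeffding's inequality given $|x|$ yields $P_0(E)\le2e^{-p\eta/2}$, which is eventually below $1/\gamma$. The delay is at most $1/\varepsilon_\eta$. Let $\eta\to0$.

For (b), fix an integer $n>m/\varepsilon_\eta$, and stop when $E$ has occurred $m$ times among the last $n$ observations. Under $P_0\in\mathcal P_K(\mathbf I)$, Markov's inequality gives $P_0(E)\le1/(p\eta)$. The alarm probability at each time is thus at most $\beta=(n/(p\eta))^m$, and
$$\mathsf{ARL}\ge\sum_{j\ge0}(1-j\beta)^+\ge\frac1{2\beta}.$$
This eventually exceeds $\gamma$, because $m>a$.

After the change, split time into independent blocks of length $n$. The waiting time for $m$ occurrences of $E$ has mean at most $m/\varepsilon_\eta$. So each block contains $m$ occurrences with probability at least $1-m/(n\varepsilon_\eta)$, and uses at most $m/\varepsilon_\eta$ observations on average. Therefore
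$$\mathsf{WADD}\le\frac{m/\varepsilon_\eta}{1-m/(n\varepsilon_\eta)}.$$
Let $p\to\infty$, then $n\to\infty$, and finally $\eta\to0$. ∎
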